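# Max-Information Beyond Differential Privacy and Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Rogers, Roth, Smith and Thakkar showed that an $(\epsilon,\delta)$-differentially private algorithm, followed by an algorithm with a short output, has bounded approximate max-information on i.i.d. data. We ask whether every algorithm with bounded max-information on i.i.d. data can be put in this form when it is given more data, and we determine how much more it needs.

Let an algorithm on $n$ records have $\beta$-approximate max-information $k$ under every i.i.d. distribution. When $\beta\ll1/n$, matching its output distribution takes about $2^{k/2}$ records in the worst case, and reproducing its output on a given sample takes about $2^{3k/4}$. When $\beta\ge3/n$, both tasks take about $2^k$ records. The upper bounds hold over every finite domain and use a second stage of $k+O(1)$ bits. The lower bounds hold for any prescribed number of bits. The example behind the exponents $1/2$ and $3/4$ simply reports an element common to two sets.

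## 1 Introduction

In *adaptive data analysis*, one dataset serves both to choose a question and to answer it. The answer can be trusted only if the choice did not depend too strongly on the data. Two standard ways to ensure this are to choose with a differentially private algorithm and to keep the description of the choice short. Dwork et al. [DFH+15] introduced *max-information* as a measure that accounts for both. Rogers, Roth, Smith and Thakkar [RRST16] extended this account to approximate differential privacy on i.i.d. data, and used it to correct the $p$-values of selected tests.

Their result certifies analyses of a particular shape: an approximately private computation comes first, and computations with short outputs or pure privacy follow. They also showed that the order cannot be reversed. Our subject is the converse of their theorem. We show that bounded max-information is exponentially more general than analyses of this shape, and we find the exact exponents.

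### 1.1 Selecting from a Private Shortlist

A private computation followed by an $r$-bit output amounts to privately drawing up a list of $2^r$ candidates and then choosing among them freely.

**Definition 1.1 (Shortlist Procedure).** An *$r$-bit shortlist procedure on $N$ records* is a pair $(\mathcal M,\mathcal B)$ such that:

1. $\mathcal M$ is an $(\epsilon,\delta)$-differentially private algorithm on $\mathcal X^N$ whose output determines a list $L\subseteq\mathcal Y$ with $|L|\le2^r$.
2. $\mathcal B$ sees the dataset and the output of $\mathcal M$, and returns some $\hat Y\in L$.

Let $\mathcal A:\mathcal X^n\to\mathcal Y$ with $n\le N$, let $\mathbf X\sim\mathcal P^N$, and let $Y=\mathcal A(X_1,\dots,X_n)$. The procedure *samples* $\mathcal A$ with error $\alpha$ if, for every $\mathcal P$, the total variation distance between $\hat Y$ and $Y$ is at most $\alpha$. It *reproduces* $\mathcal A$ with error $\alpha$ if the same holds for $(\mathbf X,\hat Y)$ and $(\mathbf X,Y)$.

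Sampling is enough when success depends only on the output and the population. Reproducing is stronger: it asks for the selection that $\mathcal A$ would make on the records at hand.

### 1.2 Max-Information (and Its Converse)

We write $\log$ for the binary logarithm, and $X\otimes Y$ for a pair of independent copies of $X$ and $Y$.

**Definition 1.2 (Max-Information [DFH+15]).** We have $I^\beta_\infty(X;Y)\le k$ if every event $\mathcal O$ satisfies
$$\Pr[(X,Y)\in\mathcal O]\le2^k\Pr[X\otimes Y\in\mathcal O]+\beta .$$
We write $I^\beta_\infty(\mathcal A,n)\le k$ if $I^\beta_\infty(\mathbf X;\mathcal A(\mathbf X))\le k$ for every distribution of $\mathbf X$ on $\mathcal X^n$. We write $I^\beta_{\infty,P}(\mathcal A,n)\le k$ if this holds whenever $\mathbf X\sim\mathcal P^n$.

If $I^\beta_{\infty,P}(\mathcal A,n)\le k$, a test selected by $\mathcal A$ and run at level $(\alpha-\beta)2^{-k}$ makes a false discovery with probability at most $\alpha$ [RRST16].

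For a *known* distribution $\mathcal P$, the converse is easy. About $2^k$ independent draws from the output distribution form a suitable list, and no privacy is involved [DFH+15]. When $\mathcal P$ is unknown, the list has to be learned. The direct method runs $\mathcal A$ on about $2^k$ fresh samples and releases a private histogram. One might hope that $\mathrm{poly}(n,k)$ records suffice, since a bound that holds for *every* $\mathcal P$ is a strong restriction on $\mathcal A$.

### 1.3 Our Results

We show that this restriction improves the exponent but does not remove it.

**Theorems 3.1, 4.1 and 4.2 (Informal).** *Fix the error $\alpha=1/10$. Let $n\ge2$, $\epsilon\le1$ and $\delta\le2^{-k}$, and suppose that $n$, $1/\beta$, $1/\epsilon$ and $\log(1/\delta)$ are all $2^{o(k)}$. Let $r\ge k+c$ for a suitable constant $c$. Over all finite domains and all algorithms with $I^\beta_{\infty,P}(\mathcal A,n)\le k$, the worst-case number of records that an $r$-bit shortlist procedure needs is as follows, up to a factor $2^{o(k)}$.*

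| | to sample $\mathcal A$ | to reproduce $\mathcal A$ |
|---|---|---|
| $\beta\le 1/(800n)$ | $2^{k/2}$ | $2^{3k/4}$ |
| $3/n\le\beta\le1/800$ | $2^{k}$ | $2^{k}$ |

The lower bounds in the first row come from one algorithm. Each record is a set of at most $D$ elements from a huge universe, and the algorithm reports an element common to the first two records. Whatever the population, two independent sets rarely share an unpopular element, so $k\approx2\log D$. Yet the reported element may be known to only a $1/D$ fraction of the population. Privately naming one such element takes about $D$ records. Privately naming most of them takes about $D^{3/2}$.

The upper bounds in the first row show that no algorithm is harder than this one. At most one record can account for more than half of the $k$ bits, and a minimax argument lets us prepare for all values of one record without seeing it.

#### 1.3.1 Further Interpretation

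The lower bounds cover the whole class of compositions certified in [RRST16]. Any second stage with bounded max-information over all distributions, including any composition of pure private and short-output algorithms, can be put in shortlist form (Lemma A.1).

The uniform distribution on a shortlist is a privately learned prior, of the kind that Dziugaite and Roy [DR18] use in PAC-Bayes bounds. In this language, a good prior can exist for every population and still take $2^{3k/4}$ records to learn privately.

Our bounds are uniform over domains, and the unconditional examples use records whose length is exponential in $k$. We do not determine the best bounds in terms of record length. Under a cryptographic assumption, a separation from *efficient* procedures holds with short records (Corollary 4.4). The upper bounds make no claim about running time.

### 1.4 Other Related Work

Explicit bounds in the forward direction, from privacy to max-information, were recently given by Lampert, Cairney-Leeming and Zakerinia [LCZ26]. In the converse direction, the closest work is that of Bun et al. [BGH+23]. They prove polynomial equivalences between privacy, replicability and one-way perfect generalization, which corresponds to constant $k$. Moran, Schefler and Shafer [MSS23] give qualitative equivalences for PAC learning. The histogram method is the one Bun, Livni and Moran [BLM20] use to turn global stability into privacy.

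Privacy *alone* needs $\Omega(2^k)$ records to sample from a distribution on $2^k$ known elements [RSSS21]. A $k$-bit output solves that problem with one record, so it gives no lower bound for shortlist procedures. We know of no earlier lower bound for them, and no general upper bound with exponent below $1$.

Several of our tools are borrowed. The common-element example is modeled on random key predistribution [EG02]. The $3/4$ lower bound is a fingerprinting argument [BUV14], in the analytic form of [DSS+15]. The upper bound uses stability from regularization [BE02], subsample-and-aggregate [NRS07], the cutoff used in private histograms [KKMN09], and Poisson sampling under a density [LE18].

## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Y$ are finite, and $0<\epsilon\le1$ throughout. We write $(\mathbf x_{-i},z)$ for $\mathbf x$ with its $i$th entry replaced by $z$. Two datasets are *neighbors* if they differ in one entry. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* [DMNS06, DKM+06] if
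$$\Pr[\mathcal M(\mathbf x)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in\mathcal O]+\delta$$
for all neighbors and all events. Applying this to the level sets of the positive and negative parts of a bounded function $\psi$ gives
$$\mathbb E\,\psi(\mathcal M(\mathbf x))\le\mathbb E\,\psi(\mathcal M(\mathbf x'))+2\epsilon\,\mathbb E|\psi(\mathcal M(\mathbf x'))|+2\delta\|\psi\|_\infty. \tag{1}$$

For an algorithm $\mathcal A$, write $p(y|\mathbf x)=\Pr[\mathcal A(\mathbf x)=y]$. For a distribution $Q$ on $\mathcal Y$, let
$$\Delta_k(\mathbf x,Q)=\sum_y\big(p(y|\mathbf x)-2^kQ(y)\big)_+ .$$
This is convex in $Q$.

**Lemma 2.1.** *Let $Q$ be the distribution of $Y=\mathcal A(\mathbf X)$. Then $I_\infty^\beta(\mathbf X;Y)\le k$ if and only if $\mathbb E\,\Delta_k(\mathbf X,Q)\le\beta$. In particular, this holds if $\Pr[Q(Y)<2^{-k}]\le\beta$.*

*Proof.* The worst event in Definition 1.2 is $\{p(y|\mathbf x)>2^kQ(y)\}$. It contains only outputs with $Q(y)<2^{-k}$. ∎

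We use the minimax theorem in the following standard form.

**Lemma 2.2 (Minimax).** *Let $(g_z)$ be a finite family of continuous convex functions of $Q$. Suppose that for every distribution $\mathcal S$ on the indices, some $Q$ has $\mathbb E_{z\sim\mathcal S}\,g_z(Q)\le c$. Then some $Q$ has $g_z(Q)\le c$ for all $z$.*

## 3 Shortlists for Algorithms with Bounded Max-Information

In this section, we prove the upper bounds.

**Theorem 3.1.** *Let $\alpha,\delta\in(0,1)$, $k\ge0$ and $I^\beta_{\infty,P}(\mathcal A,n)\le k$. There are $r=k+O(\log(2/\alpha))$ and $\Gamma=\mathrm{poly}(n,k,1/\alpha,1/\epsilon,\log(1/\delta))$, independent of $\mathcal X$ and $\mathcal Y$, such that an $r$-bit shortlist procedure can, with error $\alpha$:*

1. *sample $\mathcal A$ using $\Gamma\,2^{k/2}$ records, if $\beta\le\alpha/(80n)$;*
2. *reproduce $\mathcal A$ using $\Gamma\,2^{3k/4}$ records, if $\beta\le\alpha/(80n)$;*
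3. *reproduce $\mathcal A$ using $\Gamma\,2^{k}$ records, if $\beta\le\alpha/80$.*

Part 3 is the histogram method, included to complete the table. Throughout the section, let
$$K=2^k,\qquad\eta=\alpha/80,\qquad\theta=\eta/K,\qquad\kappa=\theta^{-1/2},\qquad b=\lceil9n^4\kappa/\eta^2\rceil .$$

To handle the coins of $\mathcal A$, we work in $\Omega=\mathcal Y\times[0,1]$, with counting measure times Lebesgue measure. Define
$$R_{\mathbf x}=\{(y,\tau):\tau<p(y|\mathbf x)\}.$$
This set has measure $1$, and the first coordinate of a uniform point in it is distributed as $\mathcal A(\mathbf x)$. For a population $\mathcal P$ and a point $\omega\in\Omega$, let
$$H_\omega=\{\mathbf x:\omega\in R_{\mathbf x}\},\qquad\mu(\omega)=\mathcal P^n(H_\omega).$$
Thus $\mu$ is a probability density on $\Omega$.

A *soft list* is a measurable function $f:\Omega\to[0,1]$. Its loss on $\mathbf x$ is $\ell(f,\mathbf x)=\int_{R_{\mathbf x}}(1-f)$, and its expected loss under $\mathcal P^n$ is $\int\mu(1-f)$.

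We will show that a batch of $b\approx\sqrt K$ records yields a soft list with small expected loss, which moves by at most $K^{1/4}$ in $L^2$ when one record changes. Averaging about $K^{1/4}$ batches then makes it stable enough to release. We begin by discarding the points where $\mu$ is very small.

**Claim 3.2.** $\int_{\{\mu<\theta\}}\mu\le\beta+\eta$.

*Proof.* Let $Q$ be the output distribution under $\mathcal P^n$. The region $\{\tau\ge KQ(y)\}$ has $\mu$-mass $\mathbb E\,\Delta_k(\mathbf X,Q)\le\beta$. Its complement has measure at most $K$, so it contributes at most $\theta K=\eta$. ∎

For a batch $B\in\mathcal X^b$ with empirical distribution $\hat{\mathcal P}$, we measure the loss when one record is chosen adversarially:
$$\Phi_B(f)=\max_{z\in\mathcal X}\ \sum_{i=1}^n\ \mathbb E_{\mathbf x\sim\hat{\mathcal P}^n}\,\ell\big(f,(\mathbf x_{-i},z)\big).$$
The next claim is where we use that the max-information bound holds for every population.

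**Claim 3.3.** *For every batch $B$, some soft list $f$ has $\|f\|_2^2\le K$ and $\Phi_B(f)\le en\beta$.*

*Proof.* Let $g_z(Q)=\sum_i\mathbb E_{\mathbf x\sim\hat{\mathcal P}^n}\Delta_k((\mathbf x_{-i},z),Q)$. Given a distribution $\mathcal S$ on $\mathcal X$, consider the population $(1-\frac1n)\hat{\mathcal P}+\frac1n\mathcal S$, and let $Q$ be the resulting output distribution. For each $i$, the probability that record $i$ alone comes from $\mathcal S$ is $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Lemma 2.1 therefore gives $\mathbb E_{z\sim\mathcal S}\,g_z(Q)\le en\beta$.

By Lemma 2.2, a single $Q$ has $g_z(Q)\le en\beta$ for all $z$. Let $f$ be the indicator of $\{\tau<KQ(y)\}$. Then $\|f\|_2^2\le K$ and $\ell(f,\mathbf x)=\Delta_k(\mathbf x,Q)$. ∎

We next show that $\Phi_B$ controls the expected loss of every soft list, although $b$ is only about the square root of the list size.

**Lemma 3.4.** *Let $B\sim\mathcal P^b$. There is a function $\xi(B)\ge0$ with $\mathbb E\,\xi(B)\le\eta$ such that, for all soft lists $f$ simultaneously,*
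$$\int\mu(1-f)\le4\Phi_B(f)+\beta+\eta+\xi(B).$$

*Proof.* Put $\zeta=n^2\kappa/b\le\eta^2/(9n^2)$. For $m\le n$ and $G\subseteq\mathcal X^m$, let $U(G)$ be the fraction of $m$-tuples of distinct indices in $[b]$ whose records lie in $G$. Then $\mathbb E\,U(G)=\mathcal P^m(G)$. Also $U(G)\le2\hat{\mathcal P}^m(G)$, because $m$ independent indices are distinct with probability at least $1/2$.

The variance of $U(G)$ is the average covariance between the indicators of two random tuples. Disjoint tuples have covariance zero. The tuples share an index with probability at most $n^2/b$, and share two or more with probability at most $(n^2/b)^2$.

Fix $\omega$ with $\mu=\mu(\omega)\ge\theta=\kappa^{-2}$. Define the sections
$$H_{i,z}=\{\mathbf x_{-i}:(\mathbf x_{-i},z)\in H_\omega\},\qquad\mu_{i,z}=\mathcal P^{n-1}(H_{i,z}).$$
Call $(i,z)$ *heavy* if $\mu_{i,z}>\kappa\mu$. Let $G$ consist of the $\mathbf x\in H_\omega$ for which no $(i,x_i)$ is heavy. Then
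$$\mu\le\mathcal P^n(G)+\sum_i\mathbb E_{z\sim\mathcal P}\big[\mu_{i,z}\mathbf 1\{(i,z)\text{ heavy}\}\big]. \tag{2}$$

A heavy section has $\mu_{i,z}>1/\kappa$, so
$$\operatorname{Var}U(H_{i,z})\le\frac{n^2}{b}\,\mu_{i,z}\le\zeta\mu_{i,z}^2 .$$

Every section of $G$ has probability at most $\kappa\mu$. Conditioning on the shared record, two tuples with exactly one common index both lie in $G$ with probability at most $\kappa\mu^2$. For any other pair this probability is at most $\mu\le\kappa^2\mu^2$. Hence
$$\operatorname{Var}U(G)\le(\zeta+\zeta^2)\mu^2\le2\zeta\mu^2 .$$

Replace $\mathcal P^n(G)$ and each heavy $\mu_{i,z}$ in (2) by its estimate $U$, and collect the absolute errors in a term $\xi_\omega$. This gives
$$\mu(\omega)\le2\hat{\mathcal P}^n(H_\omega)+2\sum_i\mathbb E_{z\sim\mathcal P}\,\hat{\mathcal P}^{n-1}(H_{i,z})+\xi_\omega .$$
Since $\mathbb E_z\,\mu_{i,z}=\mu$, the variance bounds give $\mathbb E\,\xi_\omega\le(\sqrt2+n)\sqrt\zeta\,\mu\le\eta\mu$.

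Multiply by $1-f(\omega)$ and integrate over $\{\mu\ge\theta\}$. Each of the first two terms contributes at most $2\Phi_B(f)$, because an average over $z\sim\hat{\mathcal P}$ or $z\sim\mathcal P$ is at most the maximum over $z$. Set $\xi(B)=\int_{\{\mu\ge\theta\}}\xi_\omega$, and use Claim 3.2 on the rest of $\Omega$. ∎

Let $f_B$ be the soft list that minimizes $\Phi_B(f)+\theta\|f\|_2^2$. It exists and is unique, since the objective is continuous and strongly convex on a closed convex subset of $L^2(\Omega)$.

**Lemma 3.5.** *Suppose $n\beta\le\eta$. Then:*

1. *$\|f_B\|_2^2\le4K$ for every $B$;*
2. *$\mathbb E_{B\sim\mathcal P^b}\int\mu(1-f_B)\le19\eta$;*
3. *$\|f_B-f_{B'}\|_2^2\le\sqrt K$ for all neighbors $B,B'$.*

*Proof.* By Claim 3.3, the minimum is at most $en\beta+\eta\le4\eta$. This gives part 1 and, with Lemma 3.4, part 2.

For part 3, every $f$ satisfies $|\Phi_B(f)-\Phi_{B'}(f)|\le n^2/b$. By strong convexity, the objective for $B$ is larger at $f_{B'}$ than at $f_B$ by at least $\theta\|f_B-f_{B'}\|_2^2$. Adding the same inequality with $B$ and $B'$ exchanged, we get
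$$\|f_B-f_{B'}\|_2^2\le\frac{n^2}{b\theta}\le\eta^2\kappa\le\sqrt K.\qquad∎$$

We now turn a stable soft list into a private finite one. Set
$$\Lambda=\ln\frac1\eta,\qquad a=4\ln\frac{512\Lambda}{\theta\delta},\qquad s=1+\frac{\ln(2e/\delta)}\epsilon,\qquad C=\lceil8as\sqrt\Lambda\rceil .$$
Let $\phi(u)=0$ for $u\le1/8$, and $\phi(u)=\min\{1,e^{a(u-1/2)}\}$ otherwise. To *release a soft list $F$ at rate $\rho\in(0,1]$* is to output a Poisson process on $\Omega$ with intensity $\rho\Lambda\phi(F)$.

**Lemma 3.6.** *Let $F$ be computed from a dataset. Suppose that $\|F\|_2^2\le1/\theta$ always, and that on neighbors*
$$\|F-F'\|_\infty\le1/C,\qquad\rho\|F-F'\|_2^2\le2/C^2 .$$
*Then releasing $F$ at rate $\rho$ is $(\epsilon,\delta)$-differentially private, and the expected number of points is at most $64\Lambda/\theta$.*

*Proof.* The set $\{F>1/8\}$ has measure at most $64/\theta$, which bounds the number of points.

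Let $\Omega_0=\{F>1/8\}\cap\{F'>1/8\}$. Outside $\Omega_0$, both $F$ and $F'$ are at most $1/4$. So each process has a point there with probability at most $64\Lambda e^{-a/4}/\theta=\delta/8$.

On $\Omega_0$, write the two intensities as $ve^h$ and $v$, where $v\le\rho\Lambda$ and $|h|\le a|F-F'|\le1/s$. The likelihood ratio of the processes restricted to $\Omega_0$ is
$$Z=e^{-\int v(e^h-1)}\prod_\omega e^{h(\omega)},$$
where the product runs over the points. Under the process with intensity $v$,
$$\ln\mathbb E\,Z^s=\int v\big(e^{sh}-1-s(e^h-1)\big)\le\int v\,(e^{sh}-1-sh)\le s^2\int vh^2\le1 .$$
Under the other process, therefore, $\Pr[Z>e^\epsilon]\le e^{1-(s-1)\epsilon}=\delta/2$. The restricted processes thus satisfy the privacy inequality with additive term $\delta/2$. Restoring the points outside $\Omega_0$ adds at most $(1+e^\epsilon)\delta/8\le\delta/2$. ∎

The last ingredient is the second stage, which knows the intensity because it sees the data.

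**Claim 3.7.** *Let $\nu$ be a probability density on $\Omega$. Suppose a Poisson process has known intensity at least $\Lambda\nu$ on a set $W$, and let $t=\int_{\Omega\setminus W}\nu$. Then one can select one of its points, or fail, so that the result is within total variation distance $2t+\eta$ of $\nu$.*

*Proof.* Thin the process to intensity $\Lambda\nu\mathbf 1_W$ and select a uniformly random remaining point. By convexity, the failure probability is $e^{-\Lambda(1-t)}\le t+\eta$. Given success, the point is distributed as $\nu$ conditioned on $W$, which is at distance $t$ from $\nu$. ∎

*Proof of Theorem 3.1.* In each part, $\mathcal M$ makes one or two releases. The list consists of a default element, used on failure, and the first coordinates of the released points. If there are more than $128\Lambda/(\theta\eta)$ points, the list holds only the default. This has probability at most $\eta$, and $r=k+O(\log(2/\alpha))$ bits suffice.

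The second stage applies Claim 3.7 with $W=\{F\ge1/2\}$, where $\phi(F)=1$. The total error is at most $2\,\mathbb E t+2\eta$, so it is enough to show that $\mathbb Et\le38\eta$.

*Part 2.* Set aside the first $n$ records $\mathbf x$, and let $\nu=\mathbf 1_{R_{\mathbf x}}$. Let $F$ be the average of $f_B$ over $\lceil CK^{1/4}\rceil$ further disjoint batches. Release $F$ at rate $1$. Lemma 3.5 supplies the hypotheses of Lemma 3.6. Since $\nu$ is independent of $F$ and has mean $\mu$,
$$\mathbb Et\le2\,\mathbb E\int\mu(1-F)\le38\eta. \tag{3}$$
The procedure uses $n+b\lceil CK^{1/4}\rceil$ records.

*Part 1.* Let $F$ be the average of $f_B$ over only $C$ batches, and release it at rate $K^{-1/2}$. Lemma 3.5 again supplies the hypotheses of Lemma 3.6.

Let $\nu$ be the average of $\mathbf 1_{R_{\mathbf x}}$ over $\lceil C\sqrt K\rceil$ further disjoint $n$-tuples. Independently release $F_2=\min\{1,\sqrt K\nu\}$ at rate $1$. Here $\|F_2\|_2^2\le\sqrt K$, and one record changes $F_2$ by at most $1/C$, on a set of measure at most $2$. So Lemma 3.6 applies. The two releases use disjoint records, and together they are $(\epsilon,\delta)$-differentially private.

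Their union has intensity at least $\Lambda\nu$ on $W$. The first release ensures this where $\nu\le K^{-1/2}$, and the second where $K^{-1/2}<\nu\le1$. Inequality (3) holds as before. Since $\mathbb E\nu=\mu$, the procedure samples $\mathcal A$. It uses $Cb+n\lceil C\sqrt K\rceil$ records.

*Part 3.* Take $\nu$ as in part 2. Let $\hat\mu$ be the average of $\mathbf 1_{R_{\mathbf x}}$ over $J=\lceil C/(\eta\theta)\rceil$ further $n$-tuples, and release $F=\min\{1,\hat\mu/\theta\}$ at rate $1$. Lemma 3.6 applies as it did to $F_2$. Where $\mu\ge\theta$, Chebyshev's inequality gives $\Pr[\hat\mu<\theta/2]\le4/(J\theta)\le\eta$. With Claim 3.2, we get $\mathbb Et\le\beta+2\eta\le3\eta$. The procedure uses $n+nJ$ records. ∎

## 4 Counterexamples to a Polynomial Converse

In this section, we show that none of the exponents in Theorem 3.1 can be lowered, however many bits the second stage is allowed.

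**Theorem 4.1.** *For all integers $n\ge2$, $d\ge2$ and $r\ge0$, there is a deterministic algorithm $\mathcal A:\mathcal X^n\to\mathcal Y$ such that:*

1. *$I^\beta_{\infty,P}(\mathcal A,n)\le2\log(60d/\beta)$ for every $\beta\in(0,1)$;*
2. *every $r$-bit shortlist procedure that samples $\mathcal A$ with error $1/10$ has $N\ge\frac1{14}\min\{d,1/\delta\}$;*
3. *if $\delta\le1/100$, every $r$-bit shortlist procedure that reproduces $\mathcal A$ with error $1/10$ has*
$$N\sqrt{\ln(100N)}\ge\frac1{400}\min\Big\{\frac{d^{3/2}}\epsilon,\ \frac d\delta\Big\}.$$

**Theorem 4.2.** *For all integers $n\ge4$, $d\ge n^2$ and $r\ge0$, there is an algorithm $\mathcal A$ with $I^{3/n}_{\infty,P}(\mathcal A,n)\le\log(4dn^4)$ such that every $r$-bit shortlist procedure that samples $\mathcal A$ with error $1/10$ has $N\ge\frac1{14}\min\{d,1/\delta\}$.*

The lower bounds in the table follow by taking $d=\lfloor\beta2^{k/2}/60\rfloor$ and $d=\lfloor2^k/(4n^4)\rfloor$, respectively.

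### 4.1 Preliminaries for Hidden Keys

Each hard population is chosen at random, together with a set of outputs that we call *keys*. Every record *holds* some of the keys. A key is *absent* if no record in the dataset holds it.

**Lemma 4.3.** *Suppose that, for every choice of the population and its keys, a record holds each key with probability at most $p$. Then the list of any shortlist procedure satisfies*
$$\Pr[L\text{ contains a key}]\le N(e^\epsilon p+\delta)+\Pr[L\text{ contains an absent key}].$$

*Proof.* Fix the population and an order on its keys. Let $Y^*$ be the first key in $L$, if there is one. It is a post-processing of $\mathcal M$. If $\mathcal M$ were run with $X_i$ replaced by an independent copy, then $X_i$ would hold $Y^*$ with probability at most $p$. In the real run, this probability is therefore at most $e^\epsilon p+\delta$. A union bound over $i$ finishes the proof. ∎

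### 4.2 Proof of Theorem 4.1

Let $D=30d$, $q=3d^2$ and $m=200\,q\,2^r$. A record is a subset of $[q]\times[m]$, and $\mathcal Y=([q]\times[m])\cup\{\bot\}$.

> **Algorithm $\mathcal A$ (common element).** If $|x_1|\le D$, $|x_2|\le D$ and $x_1\cap x_2\neq\emptyset$, return the least element of $x_1\cap x_2$. Otherwise return $\bot$.

*Proof of Theorem 4.1, part 1.* Fix $\mathcal P$, and let $Q$ be the output distribution. For $y\ne\bot$, let $u(y)=\Pr[y\in X_1,\ |X_1|\le D]$. Then $\sum_yu(y)\le D$, and independence gives $Q(y)\le u(y)^2$.

Let $\gamma=(\beta/(2D))^2$. Any $y\neq\bot$ with $Q(y)<\gamma$ has $Q(y)\le\sqrt\gamma\,u(y)$. Hence
$$\Pr[Q(Y)<\gamma]\le\gamma+D\sqrt\gamma\le\beta .$$
Lemma 2.1 now bounds the max-information by $2\log(2D/\beta)$. ∎

For the other two parts, we draw the population as follows. Independently for each $j\in[q]$, choose a key $y_j$ uniformly from $\{j\}\times[m]$ and a frequency $p_j$ uniformly from $[0,1/d]$. A record contains each $y_j$ independently with probability $p_j$, and contains nothing else. Probabilities below include these choices.

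The events $y_j\in X_1\cap X_2$ are independent, and each has probability $1/(3d^2)=1/q$. Also $\mathbb E|X_1|=3d/2=D/20$. So $\mathcal A$ returns a key with probability at least
$$1-e^{-1}-\tfrac2{20}>\tfrac12. \tag{4}$$
Given that $y_j$ is absent, it is uniform on $\{j\}\times[m]$ and independent of the dataset and the frequencies. In that case it lies in $L$ with probability at most $2^r/m$.

*Proof of Theorem 4.1, part 2.* By (4), the list contains a key with probability at least $0.4$. It contains an absent key with probability at most $q2^r/m<0.1$. Lemma 4.3 gives $N(3/d+\delta)\ge0.3$, which implies the bound. ∎

For part 3, we use that the list must contain many frequent keys and cannot contain very rare ones. It must therefore be correlated with the records, and privacy limits that correlation.

*Proof of Theorem 4.1, part 3.* Define the polynomial
$$g(u)=\frac1q\sum_j\Pr[y_j\in L\mid p_j=u].$$
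Since $\mathcal A$ is deterministic, the procedure returns $\mathcal A(X_1,\dots,X_n)$ with probability at least $0.9$. By (4), the list meets $X_1\cap X_2$ with probability at least $0.4$.

Now replace $X_1$ and $X_2$ in the input of $\mathcal M$ by independent copies. By privacy, the new list meets $X_1\cap X_2$ with probability at least $e^{-2}(0.4-(1+e)\delta)\ge0.04$. Given the population, this list is distributed as $L$ and is independent of $X_1$ and $X_2$. Therefore
$$0.04\le\sum_j\mathbb E\big[p_j^2\,\mathbf 1\{y_j\in L\}\big]=3d^3\int_0^{1/d}u^2g(u)\,\mathrm du .$$

Let $u_0=1/(100Nd)$. A key of frequency $u_0$ is absent except with probability $Nu_0$, so $g(u_0)\le Nu_0+2^r/m\le0.01$. Put $w(u)=1-d^3u^3$. Integration by parts gives
$$\int_{u_0}^{1/d}g'(u)w(u)\,\mathrm du\ge0.04-d^3u_0^3-g(u_0)\ge0.02. \tag{5}$$

We measure the correlation between the list and record $i$ by
$$Z_i=\sum_jc_{ij}\mathbf 1\{y_j\in L\},\qquad c_{ij}=\mathbf 1\{p_j\ge u_0\}\,w(p_j)\,\frac{X_{ij}-p_j}{p_j(1-p_j)},$$
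where $X_{ij}=\mathbf 1\{y_j\in X_i\}$. Differentiating the Bernoulli likelihood shows that
$$\frac{\mathrm d}{\mathrm du}\Pr[y_j\in L\mid p_j=u]=\mathbb E\Big[\mathbf 1\{y_j\in L\}\sum_i\frac{X_{ij}-u}{u(1-u)}\ \Big|\ p_j=u\Big].$$
Together with (5), this yields
$$\sum_i\mathbb EZ_i=qd\int_{u_0}^{1/d}g'(u)w(u)\,\mathrm du\ge0.06\,d^3. \tag{6}$$

Define $Z_i'$ with the same coefficients $c_{ij}$, but with the list computed after $X_i$ is replaced by an independent copy. Given the population and that list, the $c_{ij}$ are independent and have mean zero. Hence $\mathbb EZ_i'=0$, and
$$\mathbb E(Z_i')^2\le\sum_j\mathbb Ec_{ij}^2\le qd\int_{u_0}^{1/d}\frac2u\,\mathrm du=6d^3\ln(100N).$$

For every list, $|Z_i|\le\sum_j|c_{ij}|$, and this sum has expectation at most $2q=6d^2$. Apply (1) conditionally on the population and both datasets, and then take expectations:
$$\mathbb EZ_i\le2\epsilon\sqrt{6d^3\ln(100N)}+12\delta d^2 .$$
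By (6), one of the two terms on the right is at least $0.03\,d^3/N$. Either case gives the stated bound. ∎

### 4.3 Proof of Theorem 4.2

When $\beta$ exceeds $1/n$, an algorithm can afford to output a random record, provided it has checked that at most one of its records is unpopular. A sparse random graph supplies such a check.

Let $t=4dn^3$ and $m=10\,d\,2^r$.

**Claim 4.4.** *There is a finite graph in which:*

1. *every set of $j\le2t$ vertices spans at most $2dj$ edges;*
2. *every set of at most $d-1$ vertices has at least $m$ common neighbors.*

*Proof.* Take $v$ vertices, include each edge independently with probability $v^{-1/d}$, and let $v\to\infty$. The first property fails with probability at most $\sum_{j=1}^{2t}v^j2^{j^2}v^{-2j}\to0$.

The number of common neighbors of $d-1$ given vertices is binomial with mean $(1-o(1))v^{1/d}$. By the Chernoff bound, it is below $m$ with probability $\exp(-\Omega(v^{1/d}))$. A union bound over at most $v^{d-1}$ sets gives the second property. ∎

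The records are the vertices of this graph.

> **Algorithm $\mathcal A$ (clique member).** If $x_1,\dots,x_n$ are pairwise adjacent, return one of them uniformly at random. Otherwise return $\bot$.

*Proof of Theorem 4.2.* We first bound the max-information. Fix $\mathcal P$, and call a vertex *light* if its probability is at most $1/t$. The restriction of $t\mathcal P$ to the light vertices has entries in $[0,1]$ and sum at most $t$. It is therefore a convex combination of indicators of sets of size at most $t$.

For two such sets $S$ and $S'$, the product $S\times S'$ contains at most $8dt$ adjacent pairs, by the first property. So two independent records are both light and adjacent with probability at most $8d/t$.

If the records form a clique with at most one light vertex, the output is light with probability at most $1/n$. Overall, the output is light with probability at most
$$\frac1n+\binom n2\frac{8d}t\le\frac2n .$$
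There are at most $t$ other outputs, counting $\bot$. The output distribution $Q$ thus satisfies $\Pr[Q(Y)<1/(nt)]\le3/n$, and Lemma 2.1 gives the bound $\log(nt)=\log(4dn^4)$.

For the lower bound, let the keys $(y_1,\dots,y_d)$ be a uniformly random ordered clique. Such cliques exist by the second property. A record is $y_I$ for a uniform $I\in[d]$, and it holds only that key. Since $d\ge n^2$, the algorithm returns a key with probability at least $1/2$.

Condition on the indices of all $N$ records. If $j$ is not among them, condition also on the keys other than $y_j$. The dataset is now fixed, while $y_j$ is uniform over at least $m$ common neighbors. Hence $L$ contains an absent key with probability at most $d2^r/m=0.1$. Lemma 4.3 again gives $N(3/d+\delta)\ge0.3$. ∎

### 4.4 A Separation with Short Records

The large sets of Section 4.2 can be described succinctly by *identity-based non-interactive key distribution*, as proposed in [SOK00].

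We assume such a scheme with security parameter $\lambda$ and $D=2^{\lceil\log^2\lambda\rceil}$ identities. A setup algorithm gives each identity $i$ a string $\sigma_i$ of polynomial length, which includes any public parameters. A deterministic polynomial-time function satisfies $\mathsf{Key}(\sigma_i,j)=\mathsf{Key}(\sigma_j,i)$ for $i\ne j$.

The security assumption is as follows, for some constant $c>0$. A polynomial-time adversary receives the strings of polynomially many random identities. For large $\lambda$, it outputs two other identities together with their shared key with probability at most $2^{-\lambda^c}$.

Call a shortlist procedure *efficient* if $N$ is polynomial in $\lambda$, and $\mathcal M$ runs in polynomial time and outputs a circuit mapping $\{0,1\}^r$ onto $L$.

**Corollary 4.5.** *Under this assumption, there is a polynomial-time algorithm $\mathcal A$ on two records of polynomial length, with $I^\beta_{\infty,P}(\mathcal A,2)\le2\log(2D/\beta)$ for all $\beta\in(0,1)$, that no efficient shortlist procedure with $r\le\lambda^c/2$ and negligible $\delta$ samples with error $1/10$.*

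*Proof.* A record $(i,\sigma)$ describes the set $\{(\{i,j\},\mathsf{Key}(\sigma,j)):j\neq i\}$, which has fewer than $D$ elements. Two records with different identities have at most one common element, and it can be found in polynomial time. The algorithm returns this element if it exists, and $\bot$ in all other cases. The proof of Theorem 4.1, part 1, applies unchanged.

Now run the setup, and let the population be uniform over the records $(i,\sigma_i)$. The keys are the elements of their sets. A record holds each key with probability $2/D$, and $\mathcal A$ returns a key with probability $1-1/D$. By Lemma 4.3, the list contains an absent key with probability at least $0.8$ for large $\lambda$. Evaluating the circuit at a random input finds such a key with probability at least $0.8\cdot2^{-r}$. This contradicts the assumption. ∎

## A Second Stages with Bounded Max-Information

The following is a minimax version of the conversion to randomized description length in [DFH+15].

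**Lemma A.1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private. Suppose $I_\infty^{\beta'}(\mathcal B(\cdot,z),N)\le r$ for every $z$, where $\beta'\le1/2$. For every $\eta\in(0,1)$, there is a shortlist procedure with lists of size at most $\lceil2^{r+1}\ln(1/\eta)\rceil$ whose output on every dataset $\mathbf x$ is within total variation distance $\beta'+\eta$ of $\mathcal B(\mathbf x,\mathcal M(\mathbf x))$.*

*Proof.* Fix $z$, and define $p$ and $\Delta_r$ from $\mathcal B(\cdot,z)$. By Lemmas 2.1 and 2.2, some $Q_z$ has $\Delta_r(\mathbf x,Q_z)\le\beta'$ for all $\mathbf x$. Form the list from independent draws from $Q_z$. This is a post-processing of $\mathcal M$.

The second stage scans the list and accepts each $y$ with probability $\min\{1,p(y|\mathbf x)/(2^rQ_z(y))\}$. It returns the first accepted element, or the first element if none is accepted. Each draw is accepted with probability at least $2^{-r-1}$, so none is accepted with probability at most $\eta$. An accepted element has distribution proportional to $\min\{p(\cdot|\mathbf x),2^rQ_z\}$, which is within $\beta'$ of $p(\cdot|\mathbf x)$. ∎

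Since $r$ is arbitrary in Theorems 4.1 and 4.2, their lower bounds hold for these compositions at any error $\alpha$ with $\alpha+\beta'<1/10$.
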